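# The Portfolio Window: The Lowest Liability Ceiling That Certifies Fallback Capability across Many Independent Engagements

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Bauer (2026a), a provider signals its human fallback capability by promising a fixed sum per verified failure. Revealing every type requires a normalized liability ceiling of at least $\ln(1/r)$, where $r$ is the ratio of the best type's failure rate to the worst type's. We determine how far contract design can lower this requirement. The ceiling per failure is unchanged, but one contract covers many independent engagements. Providers are risk neutral, there is no mandatory minimum liability, and ties may be broken by a public lottery. As the worst type's expected failure count $\nu$ grows, with its failure probability $b$ bounded away from one, the lowest ceiling that permits full separation is

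$$1-r+\bigl(1-r+r\ln r+o(1)\bigr)\sqrt{\frac{1-b}{\nu\ln\nu}} .$$

The lower bound covers every contract written on the verified failures. Tipping baskets, which pay in full once a failure allowance is exceeded, attain it in a least-cost separating equilibrium that satisfies D1. At a fixed ceiling $c<1-r$, the failure rates of separated types differ by a factor of at most $1/(1-c)$. A perfect Bayesian equilibrium attains that factor in the limit by pooling the best providers with the worst. Both limits are unchanged if any fixed share below one of the expected damages enters the fee.

## 1. Introduction

A software vendor closes a thousand tickets under one master agreement. A radiology group reads a year of scans for one hospital. Either provider can promise a sum for each proven mistake. Either can also promise nothing for the first forty mistakes and full payment for all of them if there is a forty-first. The second promise never pays more than the first, but it may say more about the provider.

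Bauer (2026a) studies the first kind of promise. Solvency and the penalty doctrine bound the sum from above, and litigation costs make small sums worthless. Providers separate only inside a window, which is empty in all of that paper's American and NHS cells. This paper asks how much of that restriction comes from the law and how much from the form of the promise.

### 1.1 What is proved

We keep the ceiling and let the payment depend arbitrarily on the verified failures in $n$ independent engagements. Mandatory floors are excluded. There are three contributions.

**First, the lowest ceiling.** As the expected number of failures grows, the ceiling needed for full separation falls to $1-r$. This is the ceiling that would be needed if only the best and the worst type existed. Proposition 1 gives the excess over $1-r$, including its constant. The gain over $\ln(1/r)$ is unbounded as $r\to0$.

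**Second, the widest window.** At a ceiling $c<1-r$, no equilibrium separates two types whose failure rates differ by more than the factor $1/(1-c)$. Proposition 2 attains this factor in the limit for every prior with a positive density. For this equilibrium we claim no refinement.

**Third, the source of the gain.** Under Bauer's payoff, the logarithmic requirement returns when the expected failure count tends to zero (Proposition 3). If no single failure may add more than the ceiling to the bill, ordinary aggregate deductibles are optimal at every $n$. They reach the same limit $1-r$, more slowly by a factor of order $\sqrt{\ln\nu}$ (Proposition 4).

### 1.2 Relation to the source papers

Bauer (2026a) supplies the technology, the payoff and the legal parameters. It names service credits as an alternative carrier of the signal but does not analyze them. None of its forty cells without a mandatory floor separates fully. With a sufficiently large portfolio, and solvency counted per failure, twenty-seven do. The other thirteen cannot under any contract that respects the ceiling (Corollary 1).

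Two sequels also use a fixed sum per failure. Bauer (2026b) combines the ceilings with a full-compensation requirement and with errors that a verifier shares. Bauer (2026c) derives the ceiling from insurance capacity for a binary menu. It also argues that the continuous schedule breaks down once the null contract and the client's expected recovery are priced. Our game includes the null contract, and we let any share $\lambda<1$ of expected damages enter the fee.

## 2. Related literature

**Contracts under limited liability.** Innes (1990) shows that live-or-die contracts are optimal under moral hazard and that debt replaces them under a monotonicity restriction. Our contrast between tipping baskets and deductibles is the same contrast, and the pointwise argument is the Neyman–Pearson lemma. Nachman and Noe (1994) and DeMarzo and Duffie (1999) study security design under private information. DeMarzo (2005) shows how pooling assets can help an informed issuer. We claim neither the contract forms nor the benefit of aggregation as new ideas.

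**Screening with ex post evidence.** Riordan and Sappington (1988) show that public ex post information can eliminate information rents. Demougin and Garvie (1991) and Gary-Bobo and Spiegel (2006) add limited liability. Frick, Iijima and Ishii (2023) find exponential convergence to the first best in moral hazard with rich data. Shi, Wainwright and Bates (2025) build separating menus of statistical tests. In these papers a principal commits to the terms. Here the price must follow the client's posterior, and the object is the smallest penalty bound that separates a continuum of types. To our knowledge its expansion is new.

**Signaling without single crossing.** Tipping baskets violate single crossing, so the local argument of Riley (1979) does not establish equilibrium. Pools that join high and low types appear in Feltovich, Harbaugh and To (2002) and Chen, Ishida and Suen (2022). Proposition 2 shows that such a pool attains a bound that holds over all contracts.

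## 3. Model

### 3.1 Primitives

A provider of skill $s\in[s_F,\alpha]$ leaves an AI failure unrescued with probability $u(s)=1-\rho(s)$, which decreases in $s$. The AI fails with probability $\pi$, and an unrescued failure is verified with probability $\theta$. Put

$$t=\frac{u(s)}{u(s_F)}\in[r,1],\qquad r=\frac{u(\alpha)}{u(s_F)}\in(0,1),\qquad b=\theta\pi u(s_F)\in(0,1).$$

We call $t$ the type, so lower types are better. Its prior $G$ has a positive density on $[r,1]$.

Across $n$ engagements the number of verified failures is $K\sim\mathrm{Bin}(n,bt)$. With

$$\nu=nb,\qquad \sigma(t)=\sqrt{t(1-bt)},$$

its mean is $\nu t$ and its variance is $\nu\sigma(t)^2$.

### 3.2 Portfolio contracts

The client's stake is $\chi=\omega\zeta v\pi$. Here $v$ is the loss per failure, $\zeta$ the provider's surplus share and $\omega$ the payer-alignment weight. Retained exposure per failure is at most $C$. We measure payments in units of $\chi/(\theta\pi)$, so the ceiling becomes

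$$c=\frac{\theta C}{\omega\zeta v}.$$

**Definition 1 (Portfolio contract).** A contract is a payment $X$ with $0\le X\le cK$. It may depend on which engagements end in a verified failure and on an independent public lottery. Its cost to type $t$ is $e_X(t)=\mathbb E_t[X]/\nu\in[0,ct]$.

Bauer's pledges are the contracts proportional to $K$. The *tipping basket* with allowance $\tau\in[0,n]$ is

$$X_\tau=cK\,\mathbf 1\{K>\tau+\xi\},\qquad \xi\sim\mathrm{Uniform}(0,1).$$

We write $e_\tau$ for its cost. The lottery matters only when $K=\lceil\tau\rceil$.

### 3.3 Timing and equilibrium

The provider posts a contract. Clients form a posterior about the type $T$ and pay the fee, and then failures are realized.

Per engagement, the fee is $\chi$ times the posterior mean of $\rho$, plus a share $\lambda\in[0,1)$ of the damages clients expect the provider to pay. The case $\lambda=0$ is the payoff of Bauer (2026a). The provider's payoff per engagement equals $\chi$ minus $\chi u(s_F)$ times the *loss*

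$$D(X)+e_X(t),\qquad D(X)=\mathbb E\bigl[T-\lambda e_X(T)\mid X\text{ posted}\bigr].\tag{1}$$

We call $D$ the discount.

Equilibrium means perfect Bayesian equilibrium, with mixing allowed. A type is *separated* if some contract that is optimal for it induces the point belief on that type. An equilibrium is *fully separating* if almost every type is separated. Our fully separating constructions separate every type.

## 4. The portfolio signaling window

### 4.1 Standing assumptions

- **(A1) Independence.** Engagements are independent given the type, and providers are risk neutral.
- **(A2) A ceiling per failure.** Payments up to $cK$ are lawful and collectible. There is no mandatory minimum.
- **(A3) Aggregated claims.** The payment is claimed in one action, and every claim above some fixed amount is enforced.

Our lower bounds compare only contracts that types find optimal. They therefore remain valid if litigation costs remove some contracts or set small payments to zero. The equilibria of Propositions 1 and 2 use only large positive payments, so (A3) makes them enforceable.

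Limits are taken as $\nu\to\infty$ with $r$, $\lambda$ and $G$ fixed and $b$ bounded away from one. The probability $b$ may tend to zero. Thus $\sigma$ is at most one, bounded away from zero, and has a bounded derivative on $[r,1]$. Write

$$\varepsilon=(\nu\ln\nu)^{-1/2}.$$

In this section, error terms are uniform in the types and in $c$ on compact subsets of $(0,\infty)$.

### 4.2 What no contract can achieve

**Lemma 1 (Two-type bound).** *If types $x<t$ are both separated in some equilibrium, then $(1-c)t\le x$. In particular, full separation requires $c\ge1-r$.*

*Proof.* Type $t$ has loss $t+(1-\lambda)e_X(t)\ge t$ at its own contract $X$. The contract of type $x$ would give it a loss of at most $x+ct$. ∎

This proof uses only $0\le e_X(t)\le ct$. It also applies to correlated failures and to contracts written on additional evidence.

The finer bound limits how quickly a contract's cost can rise with the type. Differentiating the likelihood gives

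$$e_X'(t)=\frac{\mathbb E_t[X(K-\nu t)]}{\nu\sigma(t)^2}.\tag{2}$$

For real $y$ define

$$J(t,y)=\min_{j\in\{1,\dots,n\}}\frac{(j-\nu t)\,y+(c/\nu)\,\mathbb E_t[K(K-j)_+]}{\sigma(t)^2}.\tag{3}$$

This function is continuous, is Lipschitz in $y$, and satisfies $J(t,0)=0$.

**Lemma 2 (The steepest contract).** *Every contract satisfies $e_X'(t)\le J(t,e_X(t))$. Every tipping basket attains equality, with the minimum in (3) at $j=\max\{1,\lceil\tau\rceil\}$.*

*Proof.* For each $j$ we have $X(K-\nu t)\le(j-\nu t)X+cK(K-j)_+$. Equality holds if $X=0$ when $K<j$ and $X=cK$ when $K>j$. Take expectations and use (2). ∎

Let $w$ be the unique solution on $[r,1]$ of

$$1+(1-\lambda)w'(t)=J(t,w(t)),\qquad w(1)=0.\tag{4}$$

It is positive for $t<1$, because $w'<0$ wherever $w=0$. Define

$$V(t)=t+(1-\lambda)w(t),\qquad D_0(t)=t-\lambda w(t),$$

$$\Delta(c)=\max_{t\in[r,1]}\bigl\{V(t)-ct\bigr\}-D_0(r).\tag{5}$$

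A separated type whose contract costs it $w(t)$ has loss $V(t)$ and discount $D_0(t)$.

**Lemma 3 (Necessary cost and necessary ceiling).** *In every fully separating equilibrium, each type $t$ has loss at least $V(t)$, and $\Delta(c)\le0$.*

*Proof.* Step 1 (envelope). The equilibrium loss $W(t)=\inf_X\{D(X)+e_X(t)\}$ is Lipschitz, because (2) is bounded uniformly in $X$. Put $\tilde w(t)=(W(t)-t)/(1-\lambda)$.

Take an interior separated type at which $W$ is differentiable, and let $X$ be its contract. Then $\tilde w(t)=e_X(t)$. The function $D(X)+e_X$ touches $W$ from above at $t$, so $W'(t)=e_X'(t)$. Lemma 2 gives

$$1+(1-\lambda)\tilde w'\le J(t,\tilde w)\quad\text{almost everywhere.}$$

Step 2 (comparison). By continuity $\tilde w(1)\ge0$. The difference $q=w-\tilde w$ therefore has $q(1)\le0$ and $-q'\le M|q|$ for a constant $M$. Gronwall's inequality, run backwards from $t=1$, gives $q\le0$. Hence $W\ge V$.

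Step 3 (imitating the best types). For every separated $x$,

$$V(t)\le W(t)\le x-\lambda\tilde w(x)+ct\le D_0(x)+ct .$$

Let $x$ decrease to $r$. ∎

### 4.3 The basket schedule

**Lemma 4 (Cost in a large portfolio).** *Let $h(t)=(1-t)/[(1-\lambda)\varepsilon\sigma(1)]$. Then*

$$w(t)=\varepsilon\sigma(t)\bigl(1-e^{-h(t)}\bigr)+o(\varepsilon),\qquad V'(t)=1-e^{-h(t)}+o(1).\tag{6}$$

*Proof.* See Appendix A.1. ∎

The cost $e_\tau(t)$ falls continuously from $ct$ to zero as $\tau$ runs from $0$ to $n$. On $(k-1,k)$ its slope in $\tau$ is $-g_k(t)$, where

$$g_k(t)=(ck/\nu)\,\mathbb P_t(K=k)>0 .$$

For large $\nu$, Lemma 4 gives $0\le w(t)<ct$. There is then a unique continuous schedule $\tau(t)$ with $e_{\tau(t)}(t)=w(t)$. If type $t$ posts the basket of type $x$ and receives the discount $D_0(x)$, its loss is

$$L(t,x)=D_0(x)+e_{\tau(x)}(t),\qquad L(t,t)=V(t).$$

**Lemma 5 (Deviations).** *Fix $\eta>0$ with $\eta\le cr/4$. For large $\nu$, the schedule $\tau$ is strictly increasing, $\tau(t)>\nu t$, and the following hold for types $t,x\in[r,1]$.*

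*(a) $L(t,\cdot)$ is nondecreasing on $[t,1]$.*

*(b) $L(t,x)\ge V(t)$ if $t-\eta\le x\le t$.*

*(c) $L(t,\cdot)$ is nondecreasing on $[r,t-\eta]$. For $x$ in that range, $e_{\tau(x)}(t)=ct+o(\varepsilon)$ and $e'_{\tau(x)}(t)=c+o(1)$.*

*(d) Let $X$ be any contract and let $t^*$ maximize $V-e_X$. If $X$ induces the point belief on $t^*$, it gives every type $t$ a loss of at least $V(t)$.*

*Proof.* Step 1 (monotonicity). By (6), $w'=(V'-1)/(1-\lambda)\le o(1)$, so $D_0'>0$. Lemma 2 and (4) give, as $x'\to x$,

$$e_{\tau(x')}(x')-e_{\tau(x)}(x')=\bigl[w'(x)-J(x,w(x))\bigr](x'-x)+o(|x'-x|).$$

The bracket equals $-D_0'(x)<0$, so $\tau$ is strictly increasing. Away from the finitely many points where it is an integer, $\tau'(x)=D_0'(x)/g_k(x)$ with $k=\lceil\tau(x)\rceil$. Consequently

$$\partial_xL(t,x)=D_0'(x)\left[1-\frac{g_k(t)}{g_k(x)}\right],\qquad \ln\frac{g_k(t)}{g_k(x)}=\int_x^t\frac{k-\nu y}{\sigma(y)^2}\,dy.\tag{7}$$

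Step 2 (claiming a worse type). By the Berry–Esseen theorem, $\mathbb P_t(K\ge\nu t+1)\to1/2$ uniformly. For large $\nu$, therefore,

$$\tau\le\nu t\quad\Longrightarrow\quad e_\tau(t)\ge cr/3.\tag{8}$$

Since $w=O(\varepsilon)$, it follows that $\tau(t)>\nu t$. For $x\ge t$ we have $k>\nu x$, so the integral in (7) is nonpositive. This proves (a).

Step 3 (claiming a slightly better type). Let $t-\eta\le x\le t$. If $\tau(x)\ge\nu t$, the integral in (7) is nonnegative at every report between $x$ and $t$. Hence $L(t,x)\ge L(t,t)$. Otherwise (8) gives

$$L(t,x)\ge t-\eta-O(\varepsilon)+cr/3>V(t).$$

This proves (b).

Step 4 (claiming a much better type). Let $x\le t-\eta$. Then $x\le1-\eta$, and (6) gives $w(x)\ge\varepsilon\sigma(x)/2$. For any fixed $\delta>0$, an allowance of at least $\nu(x+\delta)$ costs type $x$ an amount exponentially small in $\nu$, by the Chernoff and Cauchy–Schwarz inequalities. Thus $\tau(x)=\nu x+o(\nu)$.

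The integral in (7) is then at most $o(\nu)-\nu\eta^2/2<0$, which gives the monotonicity in (c).

The difference $cK-X_{\tau(x)}$ vanishes unless $K\le\tau(x)+1$. That event has exponentially small probability under type $t$, and on it $K=O(\nu)$. The definition of $e$ and formula (2) give both estimates in (c).

Step 5 (other contracts). We show that $e_X(t^*)\ge w(t^*)$. This is immediate if $t^*=1$. Otherwise the right derivative of $V-e_X$ at $t^*$ is nonpositive, so

$$J(t^*,w(t^*))=V'(t^*)\le e_X'(t^*)\le J(t^*,e_X(t^*)).$$

At $y=w(t^*)$ the minimum in (3) is attained by $j=\lceil\tau(t^*)\rceil>\nu t^*$. Using that same $j$ shows that $J(t^*,y)<J(t^*,w(t^*))$ for every $y<w(t^*)$. The claim follows.

By the choice of $t^*$, every type $t$ then has loss

$$t^*-\lambda e_X(t^*)+e_X(t)\ \ge\ V(t)+(1-\lambda)\bigl[e_X(t^*)-w(t^*)\bigr]\ \ge\ V(t).$$

This proves (d). ∎

### 4.4 The lowest ceiling

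**Proposition 1 (Sharp ceiling for full separation).** *Assume (A1)–(A3) and put*

$$\Gamma=(1-\lambda)(1-r+r\ln r)\sqrt{1-b}+\lambda\sqrt{r(1-br)} .$$

*Fix $\gamma>0$ and $\bar c>1$. The following hold for all sufficiently large $\nu$.*

*(i) If $c\le1-r+(\Gamma-\gamma)/\sqrt{\nu\ln\nu}$, no equilibrium is fully separating.*

*(ii) If $1-r+(\Gamma+\gamma)/\sqrt{\nu\ln\nu}\le c\le\bar c$, there is a fully separating equilibrium in which type $t$ posts $X_{\tau(t)}$. It satisfies D1. It minimizes every type's loss among fully separating equilibria, and each of its positive payments exceeds $cr\nu$.*

*Proof.* Step 1 (evaluating $\Delta$). By (6),

$$V(t)-ct=1-c+(1-\lambda)\varepsilon\Bigl[\sigma(t)(1-e^{-h})-(1-c)\sigma(1)h\Bigr]+o(\varepsilon).$$

Suppose $c=1-r+O(\varepsilon)$. The bracket is zero at $h=0$ and negative once $h$ exceeds a constant. For bounded $h$ it equals $\sigma(1)(1-e^{-h}-rh)+o(1)$. The maximum of $1-e^{-h}-rh$ is $1-r+r\ln r$, attained at $h=\ln(1/r)$. Also $D_0(r)=r-\lambda\varepsilon\sigma(r)+o(\varepsilon)$. Therefore

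$$\Delta(c)=1-r-c+\Gamma\varepsilon+o(\varepsilon).\tag{9}$$

Step 2 (impossibility). Lemma 1 excludes $c<1-r$. For the remaining ceilings in (i), formula (9) gives $\Delta(c)>0$, and Lemma 3 excludes full separation.

Step 3 (on-path deviations). Let $c_+=1-r+(\Gamma+\gamma)\varepsilon$. The leading term of $w$ in (6) does not depend on $c$. For $c\in[c_+,\bar c]$ it follows that

$$\Delta(c)\le\Delta(c_+)+o(\varepsilon)=-\gamma\varepsilon+o(\varepsilon).$$

Take $\eta=r(1-r)/4$. Lemma 5(a) and (b) rule out reports $x\ge t-\eta$. For $x<t-\eta$, part (c) gives

$$L(t,x)\ge L(t,r)=D_0(r)+ct+o(\varepsilon)\ge V(t)-\Delta(c)+o(\varepsilon)>V(t).$$

Distinct types post distinct baskets, so the point beliefs obey Bayes' rule.

Step 4 (off-path beliefs). Assign each unused contract the belief in Lemma 5(d), which deters it.

The D1 criterion (Cho and Kreps, 1987) deletes a type if another type gains strictly at every discount at which the first gains weakly. Type $t$ gains weakly exactly when the discount is at most $V(t)-e_X(t)$, and $t^*$ has the largest such threshold. The discounts that some belief supports form a compact interval. By Lemma 5(d), its upper end is at least that threshold.

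If the threshold lies in the interval, then at that discount $t^*$ gains weakly and no type gains strictly. So $t^*$ is not deleted. If the threshold lies below the interval, no type can gain and D1 imposes no restriction.

Step 5 (cost and enforcement). Lemma 3 gives the least-cost property. A positive payment requires $K>\tau(t)>r\nu$, so it is enforced for large $\nu$ by (A3). ∎

**Remark 1 (Which deviation sets the ceiling).** The binding deviation is to the best type's contract. It is not made by the worst type, but by a type about $(1-\lambda)\varepsilon\sigma(1)\ln(1/r)$ below it. That type has spent much of its advantage on separating from its worse neighbours, and it would pay less than the worst type under full liability. This is why the two-type bound is approached and not attained.

### 4.5 The widest window under a lower ceiling

**Proposition 2 (Sharp width of the window).** *Assume (A1)–(A3) and fix $0<c<1-r$. In every equilibrium, at every $n$, separated types $x<t$ satisfy $t/x\le1/(1-c)$.*

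*For all sufficiently large $\nu$ there is an equilibrium in tipping baskets in which the types in an interval $(x_\nu,z_\nu]$ separate, where*

$$r<x_\nu<z_\nu<1,\qquad \frac{z_\nu}{x_\nu}=\frac1{1-c}+O(\varepsilon).$$

*All other types, on both sides of the interval, post the single basket $X_{\tau(x_\nu)}$.*

*Proof.* The bound is Lemma 1. We construct the equilibrium.

Step 1 (a range for the cutoff). For $x\in[r,1-c]$ put

$$\Psi(x)=\int_r^x(t-x)\,dG(t)+\int_{x/(1-c)}^1\bigl[(1-\lambda c)t-x\bigr]\,dG(t).$$

This function is continuous, with $\Psi(r)>0>\Psi(1-c)$. Choose $x_1\in(r,1-c)$ with $\Psi(x_1)<0$. Choose $\eta\in(0,cr/4]$ with $x_1/(1-c)\le1-2\eta$.

Step 2 (the other cutoff). Fix $x\in[r,x_1]$ and let $\phi(t)=V(t)-L(t,x)$. Lemmas 4 and 5(c) give

$$\phi(t)=(1-c)t-x+O(\varepsilon)\ \text{ on }[x+\eta,1],\qquad \phi'(t)=1-c+o(1)\ \text{ on }[x+\eta,1-\eta].$$

The point $x/(1-c)$ lies in $[x+4\eta,1-2\eta]$. Hence $\phi$ has exactly one zero $z(x)$ in $[x+\eta,1]$. This zero is continuous in $x$ and equals $x/(1-c)+O(\varepsilon)$. Using Lemma 5(b) on $[x,x+\eta]$, we obtain $\phi\le0$ on $[x,z(x)]$ and $\phi\ge0$ on $[z(x),1]$.

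Let types in $(x,z(x)]$ post their own baskets, and let all others post $X_{\tau(x)}$.

Step 3 (Bayes' rule). The pool earns the discount $D_0(x)$ exactly when

$$\Psi_\nu(x)=\int_{t\notin(x,z(x)]}\bigl[t-\lambda e_{\tau(x)}(t)-D_0(x)\bigr]\,dG(t)=0 .$$

A basket's cost increases with the type, so $e_{\tau(x)}(t)\le w(x)=O(\varepsilon)$ for $t\le x$. For $t>z(x)$ the cost is $ct+o(1)$. Thus $\Psi_\nu\to\Psi$ uniformly on $[r,x_1]$. Since $\Psi_\nu$ is continuous, it has a root $x_\nu\in(r,x_1)$ for large $\nu$. Set $x=x_\nu$ and $z_\nu=z(x_\nu)$.

Step 4 (on-path deviations). By Lemma 5(a), types $t\le x$ prefer the pool to every separating basket.

A type $t>x$ is assigned the loss $\min\{V(t),L(t,x)\}$. Consider a report $x'\in[x,z_\nu]$. If $x'\ge t-\eta$, Lemma 5(a) and (b) give $L(t,x')\ge V(t)$. Otherwise Lemma 5(c) gives $L(t,x')\ge L(t,x)$.

Step 5 (off-path deviations). After an unused contract $X$, put the belief on a maximizer of $t-\lambda e_X(t)$. The resulting discount is at least the one in Lemma 5(d), so every type $t>x$ is deterred.

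The discount is also at least $1-\lambda c>x_1$. Types $t\le x$ have equilibrium loss at most $x_1+O(\varepsilon)$, so they are deterred too. As before, positive payments exceed $cr\nu$ and are enforced. ∎

**Remark 2 (Comparison with proportional pledges).** In our units Bauer's schedule rises by $\ln(t/x)$ between separated types $t$ and $x$. Its window therefore has ratio at most $e^c<1/(1-c)$, and it can be empty. In Proposition 2 the window is nonempty at every positive ceiling. The best providers post the strictest basket because they almost never trigger it. The worst post it because the better fee exceeds their capped damages.

## 5. The calibrated cells

We use the occupation and jurisdiction vectors of Bauer (2026a), with $\omega=1$, $\lambda=0$ and

$$C=(1-\psi)\min\{m\kappa v,\bar L_{\rm solv}\}.$$

Here $m$ is the enforceable multiple, $\kappa$ the collective-redress factor, $\psi$ the displaced share and $\bar L_{\rm solv}$ the solvency limit per failure. Proportional pledges need $C/v\ge(\zeta/\theta)\ln(1/r)$ for full separation, even without a litigation threshold. The portfolio limit is $(\zeta/\theta)(1-r)$.

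**Table 1. Retained multiple $C/v$ needed for full separation**

| Occupation | $r$ | $\zeta/\theta$ | Proportional pledges | Portfolio limit | $\bar L_{\rm solv}/v$ |
|---|---|---|---|---|---|
| Software | 0.178 | 1.00 | 1.73 | 0.82 | 3.00 |
| Legal research | 0.121 | 1.60 | 3.38 | 1.41 | 1.60 |
| Radiology | 0.148 | 1.07 | 2.05 | 0.91 | 1.33 |
| Audit | 0.120 | 0.94 | 1.99 | 0.83 | 1.67 |
| Social work | 0.474 | 2.40 | 1.79 | 1.26 | 0.06 |

Eight configurations have no mandatory floor. Six of them have $\psi=0$ and $m\kappa\ge1.5$: the four negotiated civil-law channels, the British private channel and the American B2C channel. The American B2B channel has $\psi=0$ and $m\kappa=1$. The NHS channel has $\psi=0.9$. Litigation costs grow sublinearly in all eight, so large claims are viable.

**Corollary 1 (Classification of the floor-free cells).** *At these parameters, under (A1)–(A3), twenty-seven of the forty cells have a fully separating D1 equilibrium for all large $n$. They include seven of the ten American cells. The other thirteen have no fully separating equilibrium at any $n$. These are the eight social-work cells, the four remaining NHS cells and American B2B legal research.*

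*Proof.* Compare $C/v$ with the portfolio limit in Table 1. Apply Proposition 1 where it is larger and Lemma 1 where it is smaller. ∎

## 6. Robustness

In this section $\lambda=0$ and all payments are enforced. A fully separating equilibrium then survives any increase in $c$. Equilibrium losses are at most one, because the null contract is available, so new contracts are deterred by the belief $t=1$.

### 6.1 Rare failures

**Proposition 3 (The logarithm returns).** *For every $n$ and $b$, the infimum $c_{\min}$ of the ceilings that permit full separation satisfies*

$$\frac{\ln(1/r)}{1+(n-1)b(1-r)}\le c_{\min}\le\ln(1/r).$$

*Proof.* For the upper bound, let type $x$ post $K\ln(1/x)$. The loss $x+t\ln(1/x)$ is minimized at $x=t$.

For the lower bound, let $Z\sim\mathrm{Bin}(n-1,bt)$. The identity $k\,\mathbb P_t(K=k)=\nu t\,\mathbb P_t(Z=k-1)$ shows that every contract has $e_X(t)=ct\beta(t)$, where $\beta(t)=\mathbb E_t f(Z)$ for some $f$ with values in $[0,1]$. The derivative $\beta'$ is $(n-1)b$ times an average of increments of $f$, so $\beta'\le(n-1)b$.

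In Step 1 of the proof of Lemma 3, put $y=\tilde w/(ct)\in[0,1]$. The equation $W'=e_X'$ gives $y'\le(n-1)b-1/(ct)$ almost everywhere. Integrating over $[r,1]$ yields

$$-1\le(n-1)b(1-r)-\frac{\ln(1/r)}{c}.$$

Rearranging gives the bound. ∎

### 6.2 Contracts without a cliff

Under a tipping basket one more failure can trigger a large payment, and a court might object to that. Call a contract *gradual* if every increment of $k\mapsto\mathbb E[X\mid K=k]$ lies in $[0,c]$.

Put $S_i(t)=\mathbb P_t(K\ge i)$ for $t\in(0,1]$. Define $1=t_n>\dots>t_0>0$ by

$$\int_{t_{i-1}}^{t_i}\frac{\nu\,dt}{S_i(t)}=c.\tag{10}$$

These points exist because $S_i(t)\le\nu t$.

**Proposition 4 (Exact solution for gradual contracts).** *Suppose only gradual contracts are available. For every $n$, a fully separating equilibrium exists if and only if $t_0\le r$. It can then be built from aggregate deductibles $c(K-d)_+$. As $\nu\to\infty$, the threshold ceiling is*

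$$1-r+\bigl(B(1-r)+o(1)\bigr)\sqrt{\frac{1-b}{\nu}},\qquad B(c)=c^2\int_{-\infty}^{\infty}\frac{\Phi(y)(1-\Phi(y))}{1-c\,\Phi(y)}\,dy,$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* See Appendix A.2. ∎

## 7. Implications

**For legal design.** Within the model, a ban on supra-compensatory damages need not prevent certification. With $C=v$, a sufficiently large portfolio separates every type if $\theta>\omega\zeta(1-r)$. If the inequality is strictly reversed, no drafting achieves full separation.

**For firms.** The relevant measure of scale is the expected number of verified failures. If the AI improves while $n$ stays fixed, then $b\to0$ and Proposition 3 restores the logarithmic requirement. Holding $\nu$ constant requires $n$ to grow in proportion to $1/\pi$.

## 8. Limitations and conclusion

*Capital must grow with the portfolio.* If total payments are limited to $\bar L$ regardless of $n$, the argument of Lemma 1 shows that full separation requires $\bar L\ge n\chi u(s_F)(1-r)$.

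*The constructions use independence.* Common AI errors are not covered, although Lemma 1 still applies to them. Mandatory floors, client manipulation of the count and the case $\lambda=1$ are also outside the analysis.

*Certification is not compensation.* In Proposition 1, expected damages per engagement tend to zero. The equilibrium informs clients and gives them almost no insurance.

*The main results are asymptotic existence results.* We do not claim uniqueness, and we do not compute the portfolio size that each calibrated cell needs.

Within these limits, the results settle how far the institutional window can be widened by contract. Aggregation lowers the ceiling for full separation from $\ln(1/r)$ toward $1-r$. Below that level it widens the window toward the ratio $1/(1-c)$. No contract that respects the ceiling improves on either limit.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

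We use two standard facts about a sum $S$ of independent centered variables bounded by one, with variance $s^2\to\infty$.

- Kolmogorov's exponential bounds give $\ln\mathbb P(S>ys)=-(1+o(1))y^2/2$ whenever $y\to\infty$ and $y/s\to0$ (Stout, 1974, Theorem 5.2.2).
- Bernstein's inequality gives $\|S\|_q=O(s)$ for each fixed $q$.

With $d=\sigma(t)/\varepsilon$, the first fact gives, for each fixed $a>0$,

$$\mathbb P_t(K-\nu t>ad)=\nu^{-a^2/2+o(1)}.\tag{11}$$

Step 1 (linearizing $J$). We show that, uniformly for $z\in[0,2]$,

$$J(t,\varepsilon z)=z/\sigma(t)+o(1).\tag{12}$$

Fix $a\in(0,1)$. By (11), the contract $cK\mathbf 1\{K-\nu t>ad\}$ costs type $t$ at least $cr\nu^{-a^2/2+o(1)}$. This exceeds $2\varepsilon$ for large $\nu$. Scale the contract down so that it costs $\varepsilon z$. Formula (2) and Lemma 2 give

$$J(t,\varepsilon z)\ge\frac{ad\,\varepsilon z}{\sigma(t)^2}=\frac{az}{\sigma(t)}.$$

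Now fix $a>1$ and take $j=\lceil\nu t+ad\rceil$. This is at most $n$ for large $\nu$, since $b$ is bounded away from one. By Hölder's inequality,

$$\mathbb E_t\Bigl[\frac K\nu(K-j)_+\Bigr]\le\Bigl\|\frac K\nu\Bigr\|_{2q}\|K-\nu t\|_{2q}\,\mathbb P_t(K>j)^{1-1/q}\le\nu^{1/2-(1-1/q)a^2/2+o(1)}.$$

For a sufficiently large fixed $q$ this tends to zero. Then (3) gives $J(t,\varepsilon z)\le az/\sigma(t)+o(1)$. Letting $a$ tend to one from each side proves (12).

Step 2 (solving the equation). Regard $z=w/\varepsilon\ge0$ as a function of $h$. Equation (4) becomes

$$\frac{dz}{dh}=\sigma(1)\bigl[1-J(t,\varepsilon z)\bigr],\qquad z(0)=0 .$$

Let $z_0=\sigma(t)(1-e^{-h})$. We have $dt/dh=O(\varepsilon)$ and $|\sigma(t)-\sigma(1)|e^{-h}=O(\varepsilon he^{-h})=O(\varepsilon)$. Hence

$$\frac{dz_0}{dh}=\sigma(1)\Bigl[1-\frac{z_0}{\sigma(t)}\Bigr]+O(\varepsilon).$$

As long as $z\le2$, estimate (12) gives

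$$\frac{d(z-z_0)}{dh}=-\frac{\sigma(1)}{\sigma(t)}(z-z_0)+o(1).$$

The damping coefficient is bounded away from zero and the initial difference is zero. Thus $z-z_0=o(1)$ uniformly, however long the range of $h$. Since $z_0\le1$, the solution never reaches $2$. This proves the first estimate in (6). The second follows from $V'=J(t,w)$ and (12). ∎

### A.2 Proof of Proposition 4

Step 1 (sufficiency). Define $d$ on $[t_0,1]$ by $d(t_i)=i$ and $d'(t)=\nu/(cS_i(t))$ on $(t_{i-1},t_i)$. These conditions agree by (10). Let type $x$ post $c(K-d(x))_+$.

For $x\in(t_{i-1},t_i)$, the derivative of type $t$'s loss in the report $x$ is $1-S_i(t)/S_i(x)$. It has the sign of $x-t$, so truthful reporting is optimal. Type $1$ posts the null contract, and the belief $t=1$ deters unused contracts. If $t_0\le r$, this equilibrium is fully separating.

Step 2 (necessity). A gradual contract has cost $(c/\nu)\sum_i a_iS_i(t)$ with $a_i\in[0,1]$. The ratio

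$$R_i=\frac{S_i'(t)}{S_i(t)}=\frac{\mathbb E_t[K-\nu t\mid K\ge i]}{\sigma(t)^2}$$

increases in $i$. At cost $y$, the slope of a gradual contract is at most

$$\hat J(t,y)=\min_j\Bigl\{R_jy+\frac c\nu\sum_i(R_i-R_j)_+S_i(t)\Bigr\}.$$

Deductibles attain equality, because they fill the highest indices first. The function $\hat J$ is continuous and Lipschitz in $y$. The on-path cost $\hat w$ of Step 1 solves $1+\hat w'=\hat J(t,\hat w)$ almost everywhere, with $\hat w(1)=0$.

Suppose $t_0>r$ and a fully separating equilibrium exists. Steps 1 and 2 of the proof of Lemma 3, applied with $\hat J$ on $[t_0,1]$, give

$$W(t_0)\ge t_0+\hat w(t_0)=t_0+ct_0 .$$

Imitating separated types near $r$ gives $W(t_0)\le r+ct_0$, a contradiction.

Step 3 (expansion). Let $c$ converge to a point of $(0,1)$. The gap $p(t)=\nu t-d(t)$ decreases strictly from $\nu t_0$ to $\nu-n$. Along the schedule put $S=\mathbb P_t(K-\nu t>-p)$, so that $p'=\nu(1-1/(cS))$ almost everywhere. Changing variables gives

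$$\nu(1-t)=\int_{\nu-n}^{p(t)}\frac{cS}{1-cS}\,dp.\tag{13}$$

Chebyshev's inequality gives $|S-\mathbf 1\{p>0\}|\le\min\{1,\nu/p^2\}$. Hence

$$\nu(1-t)=\frac{c}{1-c}\,p(t)_++O(\sqrt\nu).$$

It follows that $t_0=1-c+O(\nu^{-1/2})$, and that $t\to1$ wherever $p=O(\sqrt\nu)$.

Set $t=t_0$ in (13) and substitute $p=y\sqrt{\nu(1-b)}$. For fixed $y$, the central limit theorem gives $S\to\Phi(y)$. The Chebyshev bound justifies dominated convergence, so

$$\frac{\nu(1-c-t_0)}{1-c}=\sqrt{\nu(1-b)}\left(\int_{-\infty}^\infty\Bigl[\frac{c\Phi}{1-c\Phi}-\frac{c\,\mathbf 1\{y>0\}}{1-c}\Bigr]dy+o(1)\right).$$

Because $\int(\Phi-\mathbf 1\{y>0\})\,dy=0$, the indicator may be replaced by $\Phi$. The integral then equals $-B(c)/(1-c)$. Therefore

$$t_0=1-c+\bigl(B(c)+o(1)\bigr)\sqrt{(1-b)/\nu}.$$

Apply this at $c=1-r+(B(1-r)\pm\gamma)\sqrt{(1-b)/\nu}$ for a fixed $\gamma>0$. For large $\nu$, the plus sign gives $t_0<r$ and the minus sign gives $t_0>r$. Existence is monotone in $c$, which completes the proof. ∎

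## References

Bauer, A. (2026a). The Institutional Window: How Contract Law Bounds Liability Signaling of Human Fallback Capability under Generative AI. arXiv:2608.05969.

Bauer, A. (2026b). Three Ceilings: Model Monoculture, Solvency, and the Penalty Doctrine in Markets for Expert Services. arXiv:2609.26141.

Bauer, A. (2026c). Insuring the Fallback: Capital, Monitoring, and the Certification of Preserved Human Capability under Improving AI. arXiv:2609.26172.

Chen, C.-H., J. Ishida and W. Suen (2022). Signaling under double-crossing preferences. *Econometrica* 90.

Cho, I.-K. and D. Kreps (1987). Signaling games and stable equilibria. *Quarterly Journal of Economics* 102.

DeMarzo, P. (2005). The pooling and tranching of securities: A model of informed intermediation. *Review of Financial Studies* 18.

DeMarzo, P. and D. Duffie (1999). A liquidity-based model of security design. *Econometrica* 67.

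Demougin, D. and D. Garvie (1991). Contractual design with correlated information under limited liability. *RAND Journal of Economics* 22.

Feltovich, N., R. Harbaugh and T. To (2002). Too cool for school? Signalling and countersignalling. *RAND Journal of Economics* 33.

Frick, M., R. Iijima and Y. Ishii (2023). Monitoring with rich data. arXiv:2312.16789.

Gary-Bobo, R. and Y. Spiegel (2006). Optimal state-contingent regulation under limited liability. *RAND Journal of Economics* 37.

Innes, R. (1990). Limited liability and incentive contracting with ex-ante action choices. *Journal of Economic Theory* 52.

Nachman, D. and T. Noe (1994). Optimal design of securities under asymmetric information. *Review of Financial Studies* 7.

Riley, J. (1979). Informational equilibrium. *Econometrica* 47.

Riordan, M. and D. Sappington (1988). Optimal contracts with public ex post information. *Journal of Economic Theory* 45.

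Shi, F. C., M. J. Wainwright and S. Bates (2025). Instance-adaptive hypothesis tests with heterogeneous agents. arXiv:2510.21178.

Stout, W. (1974). *Almost Sure Convergence*. Academic Press.
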